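# Evolution Strategies with Arbitrary Additive Noise: The Exact Price of Sampling Near the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of sphere functions with unknown centre and offset, under i.i.d. additive noise whose law is known and has mean 0 and variance 1. Let $-a$ be the best log-log slope of the Simple Regret for Simple Evolution Strategies, whose step-size is at most proportional, in mean square, to the distance to the optimum. Let $-b$ be the best slope when search points need only be bounded in mean square. Gaussian noise gives $a=1/2$ and $b=1$. We prove that every noise law satisfies

$$b\ge 1,\qquad b/2\le a\le\max(b/2,\ b-1),$$

and that every such pair occurs. Sampling near the optimum therefore halves the slope whenever $b\le2$. For finite $b>2$, the loss $b-a$ can be any number between $1$ and $b/2$. The proof is a rescaling reduction that needs no regularity of the noise. It also covers singular laws, for which two-point lower bounds give nothing, and we construct a singular law with $a=1/2$.

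## 1 Introduction

In a noisy black-box problem, an algorithm can learn a great deal about the optimum from evaluations made far from it. Evolution Strategies (ESs) usually forgo this information, because their mutations shrink as they converge. This paper determines how much that can cost.

**Locality.** Astete-Morales, Cauwet and Teytaud [1] formalized this behaviour in the class of *Simple Evolution Strategies*. They showed that the Simple Regret of such an algorithm cannot have a slope better than $-1/2$, whereas algorithms that sample far away reach $-1$. In [2] they summarize the gap by saying that ESs have half the speed.

**Noise laws.** The theorem of [1] is stated for additive noise of variance 1. Its proof invokes a lower bound of Shamir [13], whose hard instance has Gaussian noise. The distinction matters: under uniform noise, a Simple ES reaches Simple Regret $O(\log n/n)$ (Section 4.3). So the number $-1/2$ does not extend to all noise laws. We ask whether the gap between the two kinds of algorithms does, and whether it is always a factor of two.

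### 1.1 Known convergence behaviour

**Rates for local algorithms.** ESs with races approach the slope $-1/2$ [6], and [7] gives lower bounds under a different locality assumption. Earlier, Pearlmutter [12] used the Cramér–Rao inequality to show, for unbiased schemes, that the estimation error times the spread of the queries is bounded below. That product is also the central quantity here. For the tension between simple and cumulative regret in bandit problems, see [3].

**Rates for algorithms that sample far away.** The slope $-1$ is reached on quadratics [13], also by comparison-based algorithms under Gaussian noise [4]. It is approached on very smooth functions [8]. Recent minimax work such as [14] varies the class of functions. We fix the functions and vary the noise.

**Irregular noise.** It is classical that jumps and poles of a density speed up location estimation [9], and that Hellinger distances give two-point lower bounds [10]. We use both facts in our examples. They cannot settle the question for all laws, since two-point rates are not always attainable. Compton and Valiant [5] show this for location estimation from a finite sample, and Section 4.5 shows it for our problem.

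### 1.2 Outline of this paper

Section 2 fixes the notation. Section 3 states the main result, which describes all pairs of optimal slopes. It proves the inequalities by turning any algorithm into one that samples at a different distance from the optimum. Section 4 constructs noise laws that fill the whole region, followed by the singular example. Section 5 concludes.

## 2 Preliminaries

Fix $d\ge1$. Let $B=\{\theta\in\mathbb R^d:\|\theta\|\le\frac12\}$, let $\Pi_B$ be the projection onto $B$, and let $e_1,\dots,e_d$ be the standard basis. The objective belongs to

$$F=\Big\{f_{\theta,c}(x)=\tfrac12\|x-\theta\|^2+c\ :\ \theta\in B,\ |c|\le1\Big\}.$$

The functions in [1] are those with $c=-\frac12\|\theta\|^2$. We leave the offset free, as is natural for algorithms that rank their offspring.

A *noise law* is any probability measure $\nu$ on $\mathbb R$ with mean 0 and variance 1. The $n$-th evaluation returns $y_n=f(x_n)+N_n$, where the $N_n$ are i.i.d. with law $\nu$. With $\tilde x_n$ the $n$-th recommendation, put

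$$SR_n=\tfrac12\mathbb E\|\tilde x_n-\theta\|^2,\qquad R_n=\tfrac12\mathbb E\|x_n-\theta\|^2,\qquad CR_n=\sum_{i\le n}R_i .$$

These are the Simple Regret, the regret of the search point, and the Cumulative Regret.

Constants may depend on $d$, $\nu$ and the algorithm. As in [1], the constant in a bound $O(n^{-\alpha})$ may also depend on $f$, unless we say otherwise.

## 3 Theoretical analysis

### 3.1 Formalization of algorithms

An *algorithm* computes $x_n$ and $\tilde x_n$ as Borel functions of a random seed and of $y_1,\dots,y_{n-1}$. It may depend on $\nu$.

**Definition 1 (Simple Evolution Strategy [1]).** *An algorithm is a Simple ES if $x_n=\tilde x_n+\sigma_n\Psi_n$, where $\Psi_n$ is centred, independent of $(\tilde x_n,\sigma_n)$ and satisfies $\mathbb E\|\Psi_n\|^2=d$, and if for each $f\in F$ there is $D$ such that*

$$\forall n,\qquad \mathbb E\,\sigma_n^2\le D\,\mathbb E\|\tilde x_n-\theta\|^2. \tag{1}$$

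**Definition 2 (Optimal slopes).** *Let $a(\nu)$ be the supremum of the $\alpha$ for which some Simple ES has $SR_n=O(n^{-\alpha})$ on every $f\in F$. Let $b(\nu)$ be the supremum of the $\alpha$ for which some algorithm has $SR_n=O(n^{-\alpha})$ and $R_n=O(1)$ on every $f\in F$.*

**Perimeter covered by the definitions.** Some restriction is needed in the definition of $b$, since very distant queries make the noise negligible [13].

Expanding the square shows that a Simple ES satisfies

$$R_n\le(1+dD)\,SR_n. \tag{2}$$

Conversely, any algorithm becomes a Simple ES, with $\sigma_n=0$, if it recommends its own search points. Hence $a(\nu)$ is also the best exponent at which *the search points* can converge. We use this degenerate form to prove $a\ge b/2$ in general. The examples of Sections 4.3 and 4.4 are handled by an ES with positive step-size.

### 3.2 Bounds for Simple Evolution Strategies

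**Theorem 1.** *Let $d\ge1$. For every noise law, $a=a(\nu)$ and $b=b(\nu)$ satisfy*

$$a\ge\tfrac12,\qquad a+\min(a,1)\ \le\ b\ \le\ 2a. \tag{3}$$

*Equivalently, $b\ge1$ and $b/2\le a\le\max(b/2,b-1)$. Conversely, every finite pair satisfying Eq. 3 is realized by a noise law with a density, and $(\infty,\infty)$ is realized by symmetric $\pm1$ noise.*

**Remark 1 (Scope of the lower bound).** Simple ESs are strictly slower for every noise law with $b<\infty$. The barrier $a=1/2$ holds exactly for the laws with $b=1$. The factor two is exact for all laws with $b\le2$. For every finite $b>2$ it fails for some laws, and $a/b$ can be arbitrarily close to 1.

The inequalities follow from the next theorem, which lets us redistribute the sum of two exponents.

**Theorem 2 (Rescaling).** *Let $\nu$ be any noise law, $\alpha>0$ and $0\le\beta\le\min(\alpha,1)$. Suppose that, for some algorithm $\mathcal A$ and every $f\in F$, the sequences*

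$$n^{\alpha}\|\tilde x_n-\theta\|^2\qquad\text{and}\qquad n^{\beta-1}\sum_{i\le n}\|x_i-\theta\|^2$$

*are bounded in probability. Let $0\le\beta'\le\alpha'$ with $\alpha'+\beta'<\alpha+\beta$. Then there are an algorithm and a constant $C$ such that, for all $n$ and all $f\in F$,*

$$SR_n\le Cn^{-\alpha'},\qquad R_n\le Cn^{-\beta'}.$$

By Markov's inequality, the hypothesis holds if $SR_n=O(n^{-\alpha})$ and $CR_n=O(n^{1-\beta})$.

**Remark 2 (Simple and Cumulative Regret).** Let $0\le\beta\le\min(\alpha,1)$. For every noise law, the bounds $SR_n=O(n^{-\alpha})$ and $CR_n=O(n^{1-\beta})$ are jointly attainable on $F$ if $\alpha+\beta<b(\nu)$, and unattainable if $\alpha+\beta>b(\nu)$. The first claim is Theorem 2 applied to an algorithm from the definition of $b$, with target exponents slightly above $(\alpha,\beta)$. The second is Theorem 2 with $\beta'=0$.

**Proof of Eq. 3, given Theorem 2.** Averaged finite differences give $b\ge1$ (Lemma 1 below, with $\lambda=1$).

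Let $0<\alpha<b$. Some algorithm satisfies the hypothesis of Theorem 2 with this $\alpha$ and $\beta=0$. For any $\alpha'=\beta'<\alpha/2$, we obtain an algorithm with $R_n=O(n^{-\alpha'})$. Recommending its search points gives a Simple ES. Hence $a\ge b/2\ge1/2$.

Now let a Simple ES have $SR_n=O(n^{-\alpha})$ with $\alpha>0$. By Eq. 2, $CR_n=O(n^{1-\beta})$ for every $0\le\beta<\min(\alpha,1)$. Theorem 2 with $\beta'=0$ gives $b\ge\alpha+\beta$. Hence $b\ge a+\min(a,1)$. □

**Remark 3 (Weaker locality and almost sure rates).** Both extensions are listed as further work in [1]. Let $0<\kappa\le1$, and replace Eq. 1 by $\mathbb E\sigma_n^2\le D(\mathbb E\|\tilde x_n-\theta\|^2)^\kappa$. The last paragraph of the proof shows that any slope $-\alpha$ reached on $F$ satisfies

$$\alpha+\min(\kappa\alpha,1)\le b(\nu).$$

The same bound holds if, for every $f\in F$ and almost surely, $\|\tilde x_n-\theta\|^2=O(n^{-\alpha})$ and $\|x_n-\tilde x_n\|=O(\|\tilde x_n-\theta\|^\kappa)$. Indeed, Theorem 2 only needs boundedness in probability.

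### 3.3 Proof of the rescaling theorem

Up to a known quadratic term, the oracle is affine in $x$. If we multiply the displacements of the queries by $\tau$ and divide the unknown displacement of the optimum by $\tau$, their inner product does not change. We can therefore simulate $\mathcal A$ on a virtual problem *with the same noise realizations*.

**Step 1: virtual problems on which $\mathcal A$ works.** For an integer $C_0\ge1$, let $G$ be the set of $(\theta,c)\in B\times[-1,1]$ such that, for every $m$, the following holds with probability at least $0.99$:

$$\|\tilde x_m-\theta\|^2\le C_0m^{-\alpha}\quad\text{and}\quad\sum_{i\le m}\|x_i-\theta\|^2\le C_0m^{1-\beta}. \tag{4}$$

These sets are Borel, and their union over $C_0$ is $B\times[-1,1]$. Fix $C_0$ such that $G$ has positive Lebesgue measure.

By the Lebesgue density theorem, some cube $Q\subset\mathbb R^{d+1}$ satisfies $|G\cap Q|\ge0.99|Q|$. So there is $\eta\in(0,1)$ such that, for $U$ uniform on $Q$,

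$$\|w\|\le3\eta\ \Longrightarrow\ \mathbb P(U+w\in G)\ge0.98. \tag{5}$$

Put $K=2\sqrt{dC_0}$ and $k_0=\lceil100/\eta^2\rceil$. From now on $m$ is large enough that $Km^{-\alpha/2}\le\eta$.

**Step 2: one block.** Algorithm 1 samples around a point $p$ in order to improve an estimate $z$ whose presumed error is at most $\delta$. The points $p$ and $z$ need not be related.

> **Algorithm 1** Block$(p,z,\delta,m)$.
>
> 1. Set $\tau=Km^{-\alpha/2}/\delta$. Evaluate $p$ a total of $k_0$ times, and let $\bar y$ be the mean.
> 2. Draw $(\theta_0,c_0)$ uniformly in $Q$, and start a fresh copy of $\mathcal A$.
> 3. For $i=1,\dots,m$, let $\xi_i$ be the point requested by $\mathcal A$, and set $u_i=\xi_i-\theta_0$.
>    - If $\sum_{j\le i}\|u_j\|^2>3K^2m^{1-\beta}$, spend the remaining evaluations at $p$ and return $z$.
>    - Otherwise obtain a noisy value $y$ at $p+\tau u_i$, and give $\mathcal A$ the answer
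>      $$y+\tfrac{1-\tau^2}{2}\|u_i\|^2+\tau(z-p)\cdot u_i-\bar y+c_0 .$$
> 4. Return $z+(\tilde\xi_m-\theta_0)/\tau$, where $\tilde\xi_m$ is the $m$-th recommendation of $\mathcal A$.

A block uses $m+k_0$ evaluations. Whatever its input, its search points $x$ satisfy

$$\sum\|x-p\|^2\le3K^2\tau^2m^{1-\beta}=3K^4\,m^{1-\alpha-\beta}\,\delta^{-2}. \tag{6}$$

We claim that, if $\|z-\theta\|\le\delta$, the output is within $\delta/(2\sqrt d)$ of $\theta$ with probability at least $0.9$.

Let $v=\tau(\theta-z)$, so that $\|v\|\le Km^{-\alpha/2}\le\eta$. We have

$$f(p+\tau u)=f(p)+\tau(p-\theta)\cdot u+\tfrac{\tau^2}{2}\|u\|^2 .$$

Substituting, the answer given to $\mathcal A$ equals $f_{\theta^\circ,c^\circ}(\xi_i)+N$, where $N$ is the real noise of that evaluation and

$$\theta^\circ=\theta_0+v,\qquad c^\circ=c_0+f(p)-\bar y-\tfrac12\|v\|^2 .$$

By Chebyshev's inequality, $|f(p)-\bar y|\le\eta$ with probability at least $0.99$. In that case $(\theta^\circ,c^\circ)$ is $(\theta_0,c_0)$ shifted by an independent vector of norm at most $3\eta$. By Eq. 5, it lies in $G$ with conditional probability at least $0.98$.

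Given this, the uninterrupted virtual run satisfies Eq. 4 with probability at least $0.99$. On that event, since $u_i=(\xi_i-\theta^\circ)+v$ and $\beta\le\alpha$,

$$\sum_{i\le m}\|u_i\|^2\le2C_0m^{1-\beta}+2K^2m^{1-\alpha}\le3K^2m^{1-\beta}.$$

So the block is not interrupted, and its error is

$$\|\tilde\xi_m-\theta^\circ\|/\tau\le\delta\sqrt{C_0}/K=\delta/(2\sqrt d).$$

The three probabilities multiply to more than $0.9$, which proves the claim.

**Step 3: one epoch.** Write $\alpha''=\alpha'+\varepsilon$ and $\beta''=\beta'+\varepsilon$, with $\varepsilon>0$ chosen so that $\alpha''+\beta''=\alpha+\beta$. Epochs are indexed by $j\ge j_0$, with $j_0$ large. Epoch $j$ receives a centre $p_j\in B$, where $p_{j_0}=0$. It uses $m=2^j$ and $J=\lceil j\alpha''/2\rceil$.

Start from $z_0=0$. For $l=0,\dots,J-1$, run $10J$ independent copies of Block$(p_j,z_l,2^{-l},m)$, and let $z_{l+1}$ be the coordinatewise median of their outputs. This is the usual median amplification [11]. Finally set $p_{j+1}=\Pi_B(z_J)$.

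Suppose $\|z_l-\theta\|\le2^{-l}$. By Hoeffding's inequality, more than half of the blocks succeed, except with probability $e^{-3.2J}\le16^{-J}$. When they do, $\|z_{l+1}-\theta\|\le2^{-l-1}$. Since $B$ has diameter 1,

$$\mathbb E\|p_{j+1}-\theta\|^2\le4^{-J}+J\,16^{-J}\le2m^{-\alpha''}. \tag{7}$$

This holds whatever $p_j$ is, so failures do not propagate between epochs.

The epoch uses $M_j=10J^2(m+k_0)$ evaluations. Every block in it has $\delta^{-2}\le4^{J-1}\le m^{\alpha''}$. By Eq. 6, the average of $\|x-p_j\|^2$ over these evaluations is at most $3K^4m^{-\beta''}$.

**Step 4: a bound at every time.** Allot $2M_j$ time steps to epoch $j$. Perform its $M_j$ evaluations consecutively, starting at a step drawn uniformly among the first $M_j$. At all other steps, evaluate $p_j$ and discard the result. Recommend $p_j$ throughout.

The starting step does not affect the law of the epoch's computation. Any given time step receives any given one of the $M_j$ evaluations with probability at most $1/M_j$. Hence, at every time $n$ of the epoch,

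$$\mathbb E\|x_n-p_j\|^2\le3K^4\,2^{-j\beta''}.$$

Together with Eq. 7 and $\beta''\le\alpha''$, this gives $SR_n=O(2^{-j\alpha''})$ and $R_n=O(2^{-j\beta''})$, uniformly over $F$. Since $n=O(j^22^j)$, the theorem follows. □

## 4 Verification of tightness

We now prove the converse part of Theorem 1. Apart from the Gaussian law, each example is described by a variable $X\in[0,1]$, and the noise is

$$N=\varsigma\,(X-\mathbb EX),\qquad \varsigma=(\operatorname{Var}X)^{-1/2}.$$

### 4.1 Fast convergence: two algorithms based on minima

For any noise law, let $V(\lambda)$ be the variance of the minimum of $\lambda$ independent noise values.

**Lemma 1.** *If $\min_{\lambda\le n}\lambda V(\lambda)/n=O(n^{-\alpha})$, then $b(\nu)\ge\alpha$, and bounded search points suffice.*

**Proof.** At each point $\pm e_l$, take $k=\lfloor n/\lambda\rfloor$ groups of $\lambda$ evaluations. Let $Y_l^\pm$ be the average of the $k$ group minima. Since $f(-e_l)-f(e_l)=2\theta_l$, the estimate $(Y_l^--Y_l^+)/2$ of $\theta_l$ is unbiased, with variance $V(\lambda)/(2k)\le\lambda V(\lambda)/n$. Run this for $n=1,2,4,\dots$ with the best $\lambda$, and recommend the latest estimate. □

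For noise built from $X$, and every $s>0$,

$$V(\lambda)\le\varsigma^2\big(s^2+e^{-\lambda\mathbb P(X\le s)}\big). \tag{8}$$

For symmetric $\pm1$ noise, $V(\lambda)\le4\cdot2^{-\lambda}$. Thus $b=\infty$, and $a=\infty$ by Eq. 3.

> **Algorithm 2** An ES with step-sizes $\sigma_k\in(0,1)$ and population sizes $\lambda_k$. All mutations $\Psi$ are independent and uniform on $\{\pm\sqrt d\,e_l\}$.
>
> Set $z_0=0$. For $k=0,1,\dots$:
> 1. Set the parent $p_k=z_k+\sigma_k\Psi$, and recommend it during this generation.
> 2. Evaluate $\lambda_k$ offspring $p_k+\sigma_k\Psi$. Let $Y_l^\pm$ be the least value seen in direction $\pm e_l$.
> 3. Set $z_{k+1}=\Pi_B\Big(p_k-\sum_l\frac{Y_l^+-Y_l^-}{2\sqrt d\,\sigma_k}\,e_l\Big)$. If some direction was not drawn, set $z_{k+1}=z_k$.

**Lemma 2.** *Suppose that $\lambda_k\,\mathbb P(X\le\sigma_k\sigma_{k+1})\ge4d\log(1/\sigma_{k+1})$ for all $k$. Then Algorithm 2 is a Simple ES with $D=1/d$, and $SR_n=\Theta(\sigma_k^2)$ during generation $k$, uniformly over $F$.*

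**Proof.** Each of the $2d$ directions receives an offspring with $X\le\sigma_k\sigma_{k+1}$, except with probability at most

$$2d\exp\big(-\lambda_k\mathbb P(X\le\sigma_k\sigma_{k+1})/(2d)\big)\le2d\,\sigma_{k+1}^2 .$$

Central differences are exact on $F$, so in that case $\|z_{k+1}-\theta\|\le\varsigma\sigma_{k+1}/2$. Otherwise the error is at most 1. Hence $\mathbb E\|z_k-\theta\|^2=O(\sigma_k^2)$. Both claims now follow from $\mathbb E\|p_k-\theta\|^2=\mathbb E\|z_k-\theta\|^2+d\sigma_k^2$. □

### 4.2 Slow convergence: a two-point bound

This subsection adapts Le Cam's method [10] to sequential queries. Let $\nu_t$ be the law of $N+t$, and put $h(t)=1-\int\sqrt{d\nu\,d\nu_t}$. The first lemma needs no moment assumption on $\nu$.

**Lemma 3.** *Let $f,f'$ be two objectives, and put $t_i=f'(x_i)-f(x_i)$. For every event $\mathcal E$ determined by the seed and the first $n$ evaluations,*

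$$\mathbb P_{f'}(\mathcal E)\ge\mathbb P_f(\mathcal E)-\mathbb P_f\Big(\sum_{i\le n}h(t_i)>0.02\Big)-0.2 .$$

**Proof.** Consider any procedure for which $\sum_{i\le n}h(t_i)\le\varepsilon<1$ surely. The laws of its transcript under $f$ and $f'$ have Hellinger affinity at least $1-\varepsilon$. To see this, fix the seed and use induction on $n$. The first evaluation has affinity $1-h(t_1)$. Given its value, the rest has affinity at least $1-\varepsilon+h(t_1)$. The product is at least $1-\varepsilon$.

The total variation distance is therefore at most $\sqrt{2\varepsilon}$. Take $\varepsilon=0.02$, and halt the given algorithm just before any evaluation that would push the sum above $\varepsilon$. Apply the bound to the event that no halt occurs and $\mathcal E$ holds. □

**Lemma 4.** *Let $h(t)\le\phi(t^2)$, with $\phi$ concave and nondecreasing on $[0,\infty)$. Let $\alpha>0$ and $0\le\beta\le\alpha$. If an algorithm has $SR_n=O(n^{-\alpha})$ and $R_n=O(n^{-\beta})$ on every $f\in F$, then*

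$$\liminf_{n\to\infty}S_n>0,\qquad\text{where }S_n=\sum_{i\le n}\phi\big(n^{-\alpha}i^{-\beta}\big).$$

**Proof.** Both bounds hold with a common constant $C$ on a set of parameters $(\theta,c)$ of positive measure. By Steinhaus's theorem, for every small $r>0$ this set contains two points $(\theta,c)$ and $(\theta+re_1,c)$. Call the corresponding functions $f$ and $f'$, with $r^2=80Cn^{-\alpha}$ and $n$ large.

By Markov's inequality, the event $\{\|\tilde x_n-\theta\|<r/2\}$ has probability at least $0.9$ under $f$ and at most $0.1$ under $f'$.

Moreover $|t_i|\le r\|x_i-\theta\|+r^2/2$. So for $i\le n$ we have $\mathbb E_ft_i^2\le C'n^{-\alpha}i^{-\beta}$, with a constant $C'\ge1$. Concavity gives $\mathbb E_f\sum_ih(t_i)\le C'S_n$. Lemma 3 and Markov's inequality now yield $0.1\ge0.7-50C'S_n$. □

By Eq. 2, we may take $\beta=\alpha$ to bound $a$. To bound $b$, we take $\beta=0$.

### 4.3 The edge $b=2a$

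**Proposition 1.** *Gaussian noise has $(a,b)=(1/2,1)$. If $X$ has density proportional to $x^{\gamma-1}(1-x)^2$ on $[0,1]$, with $0<\gamma<2$, then $(a,b)=(1/\gamma,2/\gamma)$. Uniform noise has $(a,b)=(1,2)$.*

**Proof.** Put $\gamma=2$ in the Gaussian case and $\gamma=1$ in the uniform case. In all three cases $h(t)=O(|t|^\gamma)$. For those two laws this is an explicit computation.

For the remaining laws, let $\psi$ be the square root of the density, and consider $\int(\psi(x)-\psi(x-t))^2dx$ for small $t>0$. The region $x\le2t$ contributes $O(t^\gamma)$. The rest contributes at most $t^2\int_t^1\psi'^2=O(t^\gamma)$, because $|\psi'(x)|=O(x^{(\gamma-3)/2})$.

Apply Lemma 4 with $\phi(u)=Cu^{\gamma/2}$ and $\beta=\alpha\in(1/\gamma,2/\gamma)$. Then $S_n=O(n^{1-\alpha\gamma})\to0$, so $a\le1/\gamma$.

For Gaussian noise we already know $b\ge1$. In the other cases, $\mathbb P(X\le s)$ is of order $s^\gamma$. Eq. 8 with $s=\lambda^{-(1-\varepsilon)/\gamma}$, followed by Lemma 1 with $\lambda=n$, gives $b\ge2/\gamma$. The inequality $b\le2a$ completes the proof. □

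For the non-Gaussian laws, run Algorithm 2 with $\sigma_k=2^{-k-1}$ and $\lambda_k$ a large multiple of $(k+1)4^{\gamma k}$. Lemma 2 gives $SR_n=O((\log n/n)^{1/\gamma})$. This holds in particular on the functions used in [1], so the theorem there cannot be read as covering every noise of variance 1.

### 4.4 The interior and the edge $b=a+1$

Fix $A>1$ and $q\in(1,\infty]$. Put $q_k=q$ if $q<\infty$, and $q_k=k+2$ otherwise. Define

$$w_0=\tfrac12,\qquad w_{k+1}=w_k^{\,q_k},\qquad s_k=(w_kw_{k+1})^{A/2},\qquad W=\sum_kw_k .$$

Let $T$ have density $30x^2(1-x)^2$ on $[0,1]$. Let $X$ equal $s_kT$ with probability $w_k/W$.

An evaluation is thus occasionally far more precise than usual. Once the population is large enough to meet a new level of precision, a single generation gains many digits, even with a small step-size.

**Proposition 2.** *This law has $a=A$ and $b=A+1+(A-1)/q$.*

**Proof.** We use two elementary facts. First, $w_{k+1}/w_k\to0$. Second, $\log(1/w_{k+1})=o(w_k^{-\varepsilon})$ for every $\varepsilon>0$.

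*Lower bound on $a$.* Run Algorithm 2 with $\sigma_k=w_k^{A/2}$. Then $\sigma_k\sigma_{k+1}=s_k$ and $\mathbb P(X\le s_k)\ge w_k/W$. So Lemma 2 applies with $\lambda_k=O(w_k^{-1-\varepsilon})$. During generation $k$ we have $n=O(w_k^{-1-\varepsilon})$ and $SR_n=O(w_k^A)$. Hence $a\ge A/(1+\varepsilon)$ for every $\varepsilon>0$.

*Lower bound on $b$.* Let $0<\varepsilon<A-1$ and $\lambda_k=\lceil w_k^{-1-\varepsilon}\rceil$. Eq. 8 gives $V(\lambda_k)=O(s_k^2)$. If $\lambda_k\le n<\lambda_{k+1}$, then $w_{k+1}\le n^{-1/(1+\varepsilon)}$. Also $w_k\le w_{k+1}^{1/q}$. Therefore

$$\frac{\lambda_kV(\lambda_k)}{n}=O\Big(\frac{w_k^{A-1-\varepsilon}\,w_{k+1}^A}{n}\Big)=O\Big(n^{-1-\frac{A+(A-1-\varepsilon)/q}{1+\varepsilon}}\Big).$$

Apply Lemma 1 and let $\varepsilon\to0$.

*Upper bounds.* The square root of the density of $T$ is Lipschitz on $\mathbb R$ and has compact support. By convexity of the squared Hellinger distance, Lemma 4 applies with

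$$\phi(u)=C\sum_jw_j\min(1,u/s_j^2).$$

We evaluate $S_n$ along $n=\lfloor w_k^{-1+\varepsilon}\rfloor$, for a small $\varepsilon>0$. The terms $j\ge k$ contribute $O(nw_k)=O(w_k^\varepsilon)$, which tends to 0. It remains to treat the terms $j<k$.

To bound $a$, take $\beta=\alpha>A$. For $x>0$,

$$\sum_{i\ge1}\min(1,xi^{-\alpha})\le\int_0^\infty\min(1,xu^{-\alpha})\,du=\frac{\alpha}{\alpha-1}\,x^{1/\alpha}.$$

With $x=n^{-\alpha}s_j^{-2}$, the terms $j<k$ contribute at most a constant times

$$\frac1n\sum_{j<k}w_j(w_jw_{j+1})^{-A/\alpha}\le\frac{w_k^{-A/\alpha}}{n}\sum_jw_j^{1-A/\alpha}=O\big(w_k^{1-\varepsilon-A/\alpha}\big).$$

This tends to 0 for small $\varepsilon$. So $a\le A$.

To bound $b$, take $\beta=0$. The terms $j<k$ contribute at most a constant times

$$n^{1-\alpha}\sum_{j<k}w_j^{1-A}w_{j+1}^{-A}=O\Big(w_k^{(1-\varepsilon)(\alpha-1)-A-(A-1)/q_{k-1}}\Big),$$

because the sum is dominated by its last term. If $\alpha>A+1+(A-1)/q$, this tends to 0 for small $\varepsilon$. □

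As $q$ ranges over $(1,\infty]$, the value of $b$ ranges over $[A+1,2A)$. Propositions 1 and 2 therefore cover every finite pair in Eq. 3. **This completes the proof of Theorem 1.**

### 4.5 Slow convergence without a two-point bound

Suppose that $\nu$ is carried by a Lebesgue-null set $S$. Then $\int\nu_t(S)\,dt=0$, so $h(t)=1$ for almost every $t$. One evaluation at a uniformly random point of any ball then distinguishes, with certainty, two given functions of $F$ with different optima. Two-point arguments give no bound for such a law. The slopes can nevertheless be the worst possible, so $h$ does not determine them in general.

**Proposition 3.** *There is a singular noise law with bounded support and $(a,b)=(1/2,1)$.*

**Proof.** The construction is a variant of a Riesz product [15]. We use the following form of the Riemann–Lebesgue lemma. If $g\in L^1[0,1]$, $P$ is a nonconstant polynomial, and $\Phi$ is continuous and periodic with mean $\bar\Phi$, then

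$$\int g(x)\,\Phi(\omega P(x))\,dx\to\bar\Phi\int g\qquad(\omega\to\infty). \tag{9}$$

*Construction.* Let $g_0$ be the density of $T$ from Section 4.4, and put

$$g_{k+1}=g_k\chi_k/Z_k,\qquad\chi_k(x)=1+\cos(\omega_kx^2),$$

where $Z_k$ normalizes. Each $\sqrt{g_k}$ is Lipschitz with compact support. So the function $h$ of the density $g_k$ is at most $I_kt^2$, for some $I_k\ge1$. Let $H_k=\{g_k\ge1\}$, which is closed.

Given $g_k$, first choose an integer $n_k\ge\max(2,I_k^k)$ larger than all previous ones. Next choose $\delta_k\in(0,2^{-k}]$ so that shifting all coordinates by any $t\in[0,\delta_k]$ changes $g_k^{\otimes n_k}$ by at most $2^{-k}4^{-n_k}$ in $L^1$. Let $U_k$ be uniform on $[0,\delta_k]$, independent of everything else. Finally choose $\omega_k$ so large that:

1. $Z_k\ge\frac12$ and $\int\sqrt{g_{k+1}}\le0.95\int\sqrt{g_k}$.
2. $\big|\int_{H_j}(g_{k+1}-g_k)\big|\le2^{-k}$ for all $j\le k$.
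3. If the $X_i$ are i.i.d. with density $g_{k+1}$, the law of $(X_i+U_k)_{i\le n_k}$ is within $2^{-k}$ of $g_k^{\otimes n_k}$ in total variation.

Conditions 1 and 2 follow from Eq. 9, since $Z_k\to1$ and the mean of $\sqrt{1+\cos}$ is $2\sqrt2/\pi<0.95$.

For condition 3, write $n=n_k$. The density in question is

$$Z_k^{-n}\,\mathbb E\prod_{i\le n}g_k(x_i-U_k)\,\chi_k(x_i-U_k).$$

By the choice of $\delta_k$, it is within $2^{-k}$ in $L^1$ of $Z_k^{-n}\Lambda\,g_k^{\otimes n}$, where $\Lambda(x)=\mathbb E\prod_i\chi_k(x_i-U_k)$. With $U_k'$ an independent copy of $U_k$, the first two moments of $\Lambda$ under $g_k^{\otimes n}$ are

$$\mathbb E\Big(\int g_k(x)\chi_k(x-U_k)\,dx\Big)^n,\qquad\mathbb E\Big(\int g_k(x)\chi_k(x-U_k)\chi_k(x-U'_k)\,dx\Big)^n .$$

For $t\ne t'$, both polynomials $(x-t)^2\pm(x-t')^2$ are nonconstant. By Eq. 9 and dominated convergence, both moments tend to 1 as $\omega_k\to\infty$. So $\Lambda\to1$ in $L^2(g_k^{\otimes n})$, and condition 3 holds for large $\omega_k$.

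*Singularity.* Let $\mu$ be a weak subsequential limit of the laws $g_k$. By condition 1, $\int\sqrt{g_j}\le0.95^j$. This bounds both $|H_j|$ and $\int_{H_j^c}g_j$. Since $H_j$ is closed, condition 2 gives $\mu(H_j)\ge1-0.95^j-2^{1-j}$. Thus $\limsup_jH_j$ is Lebesgue-null and has $\mu$-measure 1.

*Indistinguishability.* Put $\bar U_k=\sum_{j\ge k}U_j\le2^{1-k}$. Chain condition 3 from $k$ onwards, and use the lower semicontinuity of total variation under weak limits. For $X_i$ i.i.d. with law $\mu$, this gives

$$\big\|\operatorname{Law}\big((X_i+\bar U_k)_{i\le n_k}\big)-g_k^{\otimes n_k}\big\|_{TV}\le2^{1-k}. \tag{10}$$

In particular $\mu$ is not a point mass. Let $\nu$ be the noise law built from $X\sim\mu$.

*The slopes.* Suppose $b(\nu)>1$. By Theorem 2, some algorithm has $SR_n\le Cn^{-\alpha}$ and $R_n\le C$ uniformly over $F$, with $\alpha>1$. Take $k$ large, $n=n_k$ and $r^2=80Cn^{-\alpha}$. Run the algorithm with $\theta\in\{0,re_1\}$ and the random offset $c=\varsigma\bar U_k\in[0,1]$.

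The offset can be counted as part of the noise. By Eq. 10, all probabilities change by at most $2^{1-k}$ if we instead take $c=0$ and draw the $X_i$ independently from $g_k$. In this second experiment, Markov's inequality applied to the first one gives the following.

- The event $\{\|\tilde x_n\|<r/2\}$ has probability at least $0.9-o(1)$ when $\theta=0$, and at most $0.1+o(1)$ when $\theta=re_1$.
- When $\theta=0$, we have $\sum_{i\le n}\|x_i\|^2\le20Cn$ with probability at least $0.9-o(1)$.

On the latter event, the sum in Lemma 3 is $O(I_knr^2)=O(n^{1/k+1-\alpha})$, which tends to 0. Lemma 3, applied to the second experiment, gives $0.1\ge0.6-o(1)$, a contradiction. So $b=1$, and $a=1/2$ by Eq. 3. □

## 5 Conclusions

On sphere functions with unknown offset, the separation found in [1] holds for every noise law with finite optimal slopes. Its size is constrained by Eq. 3 and by nothing else.

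Up to arbitrarily small losses in the exponents, rescaling preserves the product of the Simple Regret and the average regret of the search points. For a Simple ES the two factors have the same order, which produces the factor two. However, the average regret cannot decay faster than $1/n$. Beyond that point the factor two is no longer forced, and Proposition 2 shows that it does fail.

### Further work

Our statements concern suprema of exponents, and do not settle logarithmic factors at the endpoints. The reduction uses the known quadratic term and the free offset, so Theorem 1 is not claimed for other families of functions. It also uses rare large displacements, which mean-square conditions allow. We do not know whether Eq. 3 holds for every law when $b$ is defined with surely bounded search points, although all our examples satisfy that restriction. Finally, the algorithms may know $\nu$ and use function values. The corresponding region for rank-based algorithms, or for an unknown noise law, remains open.

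## References

[1] S. Astete-Morales, M.-L. Cauwet, and O. Teytaud. Evolution strategies with additive noise: A convergence rate lower bound. In *Foundations of Genetic Algorithms (FOGA)*, 2015.

[2] S. Astete-Morales, M.-L. Cauwet, and O. Teytaud. Analysis of different types of regret in continuous noisy optimization. arXiv:1607.06651, 2016.

[3] S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412(19), 2011.

[4] M.-L. Cauwet and O. Teytaud. Noisy optimization: Fast convergence rates with comparison-based algorithms. arXiv:1604.08459, 2016.

[5] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.

[6] R. Coulom, P. Rolet, N. Sokolovska, and O. Teytaud. Handling expensive optimization with large noise. In *FOGA*, pages 61–68, 2011.

[7] J. Decock and O. Teytaud. Noisy optimization complexity under locality assumption. In *FOGA*, pages 183–190, 2013.

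[8] V. Fabian. Stochastic approximation of minima with improved asymptotic speed. *Annals of Mathematical Statistics*, 38(1):191–200, 1967.

[9] I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[10] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

[11] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] B. A. Pearlmutter. Bounds on query convergence. arXiv:cs/0511088, 2005.

[13] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*, 2013. arXiv:1209.2388.

[14] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

[15] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 2nd edition, 1959.
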